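# Unbounded information spreading in local score machines, hidden from effective field theory to any finite order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the effective field theory of Neogi and Iqbal can say about the final samples of a local diffusion model. We use the exact equivariant local score machine and run its deterministic reverse process to zero noise. For every patch radius $\Delta\ge1$ and every finite order, we add specially designed channels to the training set of two constant images, in two ways. To that order, both have the same effective theory as adding independent noise channels. With the first, the generated pixels of the original channel are independent. With the second, they all equal one fair random sign, almost surely on odd $L\times L$ tori and with probability $1-O(L^{-1/2})$ on even ones. Both training sets are finite and independent of $L$.

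## 1 Motivation

A convolutional denoiser sees only a small patch, so one expects its samples to be coherent only over about a patch. Neogi and Iqbal (2026) give this expectation a physical form. They expand the score in powers of the field and its derivatives, and argue that mutual information first spreads according to a heat equation. Later the pixels snap to nearby training patches, and the spreading is taken to stop. For two constant training images they estimate a final correlation length proportional to the patch radius, and they expect something similar for general data.

One might hope to turn this picture into a general theorem, perhaps after keeping more terms of the effective field theory (EFT). We show that this cannot be done. With the architecture fixed and the EFT fixed to any finite order, the final correlation length can still be zero or infinite. In particular, a $3\times3$ score built from one finite training set can make arbitrarily many pixels agree on a random bit.

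The idea is to encrypt an entry of the training images and store the key in two distant pieces. Only a pixel whose patch contains both pieces can read the entry. The data can therefore make one pixel listen to another without being heard in return. These one-way couplings are invisible at low orders, and they can keep domain walls moving until none is left.

### 1.1 Previous work

**Local score machines** were derived by Kamb and Ganguli (2025). They show that, assuming convergence, the samples are locally consistent mosaics of training patches. Neogi and Iqbal (2026) and Ambrogioni (2026) predict domain sizes by expanding the reverse drift. To our knowledge, no fixed finite training set and patch size were known to give long-range order on arbitrarily large grids.

**Obstructions to local generation** have been studied from several directions. Hu et al. (2025) and Zhang et al. (2026) identify noise levels at which local denoisers cannot retrace the forward process. Najafgholizadeh and Afsharchi (2026) prove limits on generators that read independent randomness within a bounded radius. Our construction is compatible with these results. It does not retrace the forward process, and the flow run to zero noise has no bounded radius. It shows that such obstructions need not prevent order in the final sample.

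**The tools** have classical sources. Splitting a key is secret sharing (Shamir, 1979). We compute posteriors with the parity rule of Gallager (1962) and sum-product on a tree (Kschischang et al., 2001). Off-centre majority rules go back to Toom (1980). Our convergence result is modelled on that of Hirsch (1985) for cooperative systems. His theorem concerns autonomous equations, whereas our gain diverges with time, so we give a separate proof.

## 2 Theory

### 2.1 The local score machine and its reverse process

Samples live on the torus $\mathbb Z_L^2$ and may have several channels. An *entry* is one channel at one pixel. Write $\Omega_x=x+[-\Delta,\Delta]^2$ and $N=(2\Delta+1)^2$, and assume $L\ge2\Delta+1$. The equivariant local score machine is

$$
\pi=\frac{\sqrt{\bar\alpha}\,D-\phi}{1-\bar\alpha},\qquad
D[\phi](x)=\frac{\sum_\varphi\varphi(0)\,e^{-|\phi_{\Omega_x}-\sqrt{\bar\alpha}\varphi|^2/2(1-\bar\alpha)}}{\sum_\varphi e^{-|\phi_{\Omega_x}-\sqrt{\bar\alpha}\varphi|^2/2(1-\bar\alpha)}},
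\tag{1}
$$

where $\varphi$ runs over all patches of all training images, read periodically. The reverse process starts from standard Gaussian noise at $\bar\alpha=0$ and follows

$$
\partial_{\bar\alpha}\phi=\frac{\phi+\pi}{2\bar\alpha}.
\tag{2}
$$

This is the probability flow of Song et al. (2021). We keep its factor $\tfrac12$, which Neogi and Iqbal omit. The final sample is the limit as $\bar\alpha\to1$.

With $y=\phi/\sqrt{1-\bar\alpha}$ and $t=\sqrt{\bar\alpha/(1-\bar\alpha)}$, equation (2) reads $dy/dt=D$. Since $D$ is smooth and bounded, the flow up to any finite $t$ is a diffeomorphism.

Every training entry below has the form $\sqrt{w_i}\chi_i$, where $\chi_i=\pm1$ and the *weight* $w_i$ depends only on the channel. The first channel has weight 1. Put

$$
m_i=\phi_i/\sqrt{\bar\alpha w_i},\qquad \tau=\log t,\qquad \beta=e^{2\tau}.
$$

A *field* $g$ on a sign $\chi$ means a statistical factor $e^{\beta g\chi}$. The posterior in (1) is the law of a uniformly random training image, tilted by a field $w_jm_j$ on each entry $j$ of the patch. Entries outside the patch get field zero. If $h_i$ is the resulting total field on a central entry $i$, then

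$$
\boxed{\ \dot m_i=-m_i+\tanh(\beta h_i)\ }
\tag{3}
$$

where the dot is $d/d\tau$. In particular, $\limsup|m_i|\le1$. We say that an entry *settles* if $m_i$ tends to $+1$ or $-1$ and $\dot m_i=O(e^{-\tau})$. Constants in such asymptotics may depend on $L$ and on the noise.

### 2.2 What the effective theory leaves undetermined

**Theorem 1.** *Fix integers $\Delta\ge1$ and $k\ge1$. There are three finite training sets $\mathcal D_*,\mathcal D_0,\mathcal D_\infty$ of periodic images, with the same $O(k)$ channels, which have the following properties.*

*In each set, the first channel $\phi_1$ is identically $+1$ in half of the images and identically $-1$ in the others. In $\mathcal D_*$ the remaining entries are independent, so that $\phi_1$ follows exactly the two-image model. For every $L\ge2\Delta+1$, the flow (2) satisfies:*

1. ***Same effective theory.** The three scores differ by $O(|\phi|^{2k})$ as $\phi\to0$ at each fixed $\bar\alpha<1$, and by $O(\bar\alpha^k)$ as $\bar\alpha\to0$ at each fixed $\phi$.*

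2. ***Nearly the same trajectories before the endpoint.** Start the three flows from the same noise and fix $\alpha_*<1$. At any pixel and any $\bar\alpha\le\alpha_*$, their first channels differ by at most $Cq^k$ in expected absolute value. Here $C$ and $q<1$ depend only on $\Delta$ and $\alpha_*$.*

3. ***No correlations.** For $\mathcal D_0$ the flow converges almost surely, and the final values $\phi_1(x)$ are independent fair signs.*

4. ***Perfect order.** For $\mathcal D_\infty$ the flow converges almost surely, and the final $\phi_1$ is $\pm1$-valued with a law invariant under negation. It is constant almost surely if $L$ is odd, and with probability at least $1-C_0L^{-1/2}$ if $L$ is even, where $C_0$ is an absolute constant.*

By part 1, every EFT term of degree less than $2k$, with any number of derivatives, has the same coefficient function in all three models. Yet the final mutual information between $\phi_1(x)$ and $\phi_1(x')$, for all $x\ne x'$, is $0$ under $\mathcal D_0$ and $\log2$ under $\mathcal D_\infty$. For even $L$ the latter value is $\log2-o(1)$.

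These are the extreme possible values for two signs. The patch size is minimal, since $\Delta=0$ gives independent pixels. Finite order also cannot be replaced by all orders, since the score is real-analytic in $\phi$.

We prove parts 3 and 4 in Section 3, and parts 1 and 2 in Appendix B.

### 2.3 Hiding an entry from its neighbours

Suppose two otherwise free signs feel fields $g$ and $g'$. Summing over them with their product fixed gives the following field on that product:

$$
g\oplus g'=\beta^{-1}\operatorname{artanh}(\tanh\beta g\,\tanh\beta g').
$$

This operation is associative, commutative and odd in each argument. It satisfies $|g\oplus g'|\le\min(|g|,|g'|)$, so $g\oplus0=0$. Moreover,

$$
\begin{aligned}
g\oplus g'&=\operatorname{sgn}(gg')\min(|g|,|g'|)+O(1/\beta),\\
\partial_\tau(g\oplus g')&=O(1/\beta),\\
\partial_g(g\oplus g')&=\tfrac12\left[\tanh\beta(g'+g)+\tanh\beta(g'-g)\right],
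\end{aligned}
\tag{4}
$$

uniformly in $g,g'$. To see this, write $g\oplus g'=\frac12[\Gamma(g+g')-\Gamma(g-g')]$ with $\Gamma(g)=\beta^{-1}\log(2\cosh\beta g)$. Both $\Gamma-|g|$ and $-\frac12\partial_\tau\Gamma=\Gamma-g\tanh\beta g$ lie in $[0,(\log2)/\beta]$.

A *cell* is an entry held at a pixel $p$, with two further pieces of data:

- a *label*, which is a hidden random sign of the training image;
- a *viewer set* $V\ni p$, which is a horizontal or vertical segment contained in $\Omega_p$.

Let $v^-\le v^+$ be the ends of $V$. The cell has $2k$ private entries called *keys*. We put $k$ of them at $v^-+(\Delta,\Delta)$ and $k$ at $v^+-(\Delta,\Delta)$. In the training images, keys are fair signs independent of each other and of the labels. The sign of a cell is its label times the product of its keys.

Each type of cell is repeated at every translate $a$, which we call its *anchor*. A type therefore occupies $2k+1$ channels. All keys have weight $W=4S$, where $S$ is the total weight of the non-key entries in a patch. Training images have side $361\Delta$, and the training set contains every assignment of the independent signs. It will always be translation invariant.

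For a cell $j$, let $\Theta_j=\bigoplus_\kappa Wm_\kappa$, where $\kappa$ runs over its keys.

**Lemma 2.** *In the posterior at pixel $x$, cell $j$ and its keys exert the field $w_jm_j\oplus\Theta_j$ on its label if $x\in V_j$, and no field otherwise. Every key has $h_\kappa=Wm_\kappa$. Every cell has*

$$
h_i=w_im_i+(\Theta_i\oplus g_i),
\tag{5}
$$

*where $g_i$ is the field on its label from everything except that cell and its keys.*

*Proof.* The patch $\Omega_x$ contains both key pixels exactly when $v^-\le x\le v^+$ coordinatewise, that is, when $x\in V$. In that case it also contains the cell. Periodicity creates no further viewers, because keys are within $\Delta$ of their cell and the period exceeds $3\Delta$.

Given the label, the cell and its keys are uniform subject to one parity constraint. Summing over them gives the $\oplus$ of their fields, which vanishes if any of them is outside the patch. The two key pixels are $2\Delta$ apart in the direction transverse to $V$. Neither sees the other, so the constraint passes no field to a central key. To a central cell it passes $\Theta_i\oplus g_i$. ∎

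Each key therefore evolves alone. Its $|y|$ increases, so the argument of its $\tanh$ diverges, and by (3) it settles at the sign of its initial noise. Hence $\Theta_j\to\rho_jW$ for a sign $\rho_j$, and $\dot\Theta_j=O(e^{-\tau})$ by (4).

From now on we multiply $m_j$ and $\Theta_j$ by $\rho_j$. Since $\oplus$ is odd, this decryption preserves the equations and makes $\Theta_j\to W$.

### 2.4 The snapping regime with one-way couplings

One-way couplings allow travelling waves, so convergence needs proof. Given a matrix $K$ and a vector $H$, call a sign vector $s$ *stable* if $s_i(Ks+H)_i\ge0$ for all $i$. Call it *strictly stable* if all these inequalities are strict.

**Proposition 3.** *Let $K$ be a finite nonnegative square matrix with positive diagonal, and suppose that every stable state is strictly stable. Let $h(\tau,m)$ be smooth. Suppose that, uniformly on $\|m\|_\infty\le2$ as $\tau\to\infty$,*

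$$
h\to Km+H,\qquad \tfrac12K_{ij}\le\partial_jh_i\le K_{ij}\ \text{ eventually},\qquad \partial_\tau h=O(e^{-\tau}).
\tag{6}
$$

*Then Lebesgue-almost every solution of (3) settles at a stable state.*

The proof is in Appendix A.

We apply this to *closed networks*. These are sets of cells in which each $g_i$ consists of the fields of other members and an external term $H_i(\tau)$. The external term must not depend on the initial noise of the members. It must also satisfy $H_i(\tau)\to H_i\in[-S,S]$ and $\dot H_i=O(e^{-\tau})$. Entries of the first channel may be included as cells with $\Theta=\infty$ and $V=\Omega_p$.

Put $K_{ij}=w_j$ if the pixel of $i$ views $j$ and the two cells share a label, and $K_{ij}=0$ otherwise. On the cube in (6) we have $|g_i|\le3S+o(1)$, while $\Theta\to4S$. Equations (4) and (5) therefore give (6). Conditionally on all noise outside the network, its state at a finite time has a density. Thus **a closed network whose stable states are strictly stable settles almost surely at one of them.**

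## 3 Examples

In every example the first channel of a training image is a constant fair sign $b$.

### 3.1 A simple example with ordered rows

Take $\Delta=2$ and $k=1$. Use one type of cell, with label $b$, weight $2N$ and viewer set $\{p-2e_1,p-e_1,p\}$, where $e_1=(1,0)$. There are four channels in all.

The cells and the first channel form a closed network. In a stable state the cells outweigh the first channel, so both entries at $x$ equal

$$
s(x)=\operatorname{maj}\big(s(x),s(x+e_1),s(x+2e_1)\big),
$$

with strict inequalities. Two equal neighbours force the next pixel on their left to agree, and hence force the whole row. Every row of the final sample is therefore constant or alternating. On odd grids it is constant.

This already gives infinite correlation length along the axis, and at the kernel size, used in the score-machine experiment of Neogi and Iqbal. Ordering the whole grid with $3\times3$ patches takes more work.

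### 3.2 Order on the whole grid

We now construct $\mathcal D_\infty$. Its reverse process has three stages. Each horizontal line first chooses a random sign. These signs make domains grow or shrink from line to line, and unless the signs sum to zero, no domain can close up around the torus. The surviving values are then passed to the first channel.

#### 3.2.1 Labels and wiring

Let $\Lambda$ be the lattice generated by $d_1=(19,0)$ and $d_2=(9,19)$. It has 361 cosets, and every $19\times19$ block contains exactly one point of each. For each coset take six independent fair signs $c_\mu^\pm$, with $\mu=0,1,2$, and define

$$
u_\mu=c_\mu^+c_\mu^-,\qquad z=u_0u_1u_2,\qquad b=\prod_{\text{cosets}}z.
\tag{7}
$$

A cell takes its label from the coset of its anchor. This is consistent with the training period because $361\mathbb Z^2\subset\Lambda$.

We use the following components, all available when $\Delta\ge1$. Here $e,e'$ are perpendicular unit lattice vectors.

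- An *arrow* $p\to p+e$ is a cell at $p$ with $V=\{p,p+e\}$. A *wire* is a chain of arrows.
- A *fork* is a cell at $p$ with $V=\{p-e,p,p+e\}$. It points to both neighbours.
- An *amplifier* at $p$ modifies a straight wire of direction $e$. Delete the cell at $p$, turn the cell at $p-e$ into a transverse fork, and add the two wires
$$p-e\pm e'\ \to\ p\pm e'\ \to\ p+e\pm e'\ \to\ p+e.$$
- A *tap* is an extra arrow at a pixel that already holds a cell with the same label.

The cells anchored at $0$ are as follows, with $R=(-2,1)$.

| Label | Cells |
|---|---|
| $c_0^+$ | A wire from $(0,1)$ to $(19,1)$ with an amplifier at $(5,1)$, and a tap $(0,1)\to(0,0)$. |
| $c_0^-$ | A wire from $(0,-1)$ to $(19,-1)$ with an amplifier at $(10,-1)$, and a tap $(0,-1)\to(0,0)$. |
| $u_0$ | A wire from the *gate* $(0,0)$ to $(0,19)$ with an amplifier at $(0,10)$. A horizontal fork at $(0,19)$, continued by straight wires to the gates $d_2$ and $d_2-d_1$. |
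| $c_\mu^\pm,u_\mu$ for $\mu=1,2$ | The preceding three diagrams, translated by $(3\mu,2\mu)$. |
| $u_0,u_1,u_2$ | One tap each into $R$, from $(-2,0)$, $(-2,2)$ and $(-3,1)$ respectively. |
| $z$ | A wire that starts at $R$ and visits each pixel of $R+[0,18]^2$ once. Its last pixel holds a cell viewed only from that pixel. |

The number of cell types does not depend on $k$ or $\Delta$. We need two facts about the cells of a single coset, which we take to be $\Lambda$.

**(G1)** *The only pixels that view both a $c_\mu^+$ cell and a $c_\mu^-$ cell are the gates of $u_\mu$. These gates hold no $c_\mu^\pm$ cell.*

For $\mu=0$, the two sets of viewers can meet only in rows divisible by 19. In row 0 they occupy the columns $\{0,4,5,6\}$ and $\{0,9,10,11\}$ modulo 19. The other cases are translates.

**(G2)** *Let $U_\mu$ be the set of pixels holding a $u_\mu$ cell. The viewers of these cells form $U_\mu\cup(R+\Lambda)$. We have $U_0\cap U_1\cap U_2=\emptyset$, and $R+\Lambda$ meets no $U_\mu$.*

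The set $U_\mu$ consists of the rows $x_2\equiv2\mu\pmod{19}$ and a subset of the strips

$$\Lambda+(3\mu,2\mu)+[-1,1]\times[1,18].$$

Rows for different $\mu$ are distinct. Strips for different $\mu$ are disjoint, since two whose heights overlap are offset horizontally by $\pm3$ or $\pm6$ modulo 19. A triple point would need two rows or two strips. Finally, row 1 meets $U_0,U_1,U_2$ only in the columns $0,-6,-3$ modulo 19, so $R$ is in none of them.

#### 3.2.2 Weights

Give the successive $z$ cells the weights $722N,720N,\dots,2N$. Give the three taps into $R$ the weight $724N$.

Give the remaining $u_\mu$ cell types weights in $[1,\frac32]$ that strictly decrease along the wiring, except where the two branches of an amplifier merge. Make the two cells pointing into a gate equally heavy. This is possible because, modulo $\Lambda$, cutting the merges leaves no directed cycle, and the two gate inputs lie on parallel branches. At a merge the incoming weight is at least $2>\frac32$. Multiplying these weights by a large constant therefore ensures the following.

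**(W)** *At each pixel of the diagram other than a gate, the incoming cells with the given label together outweigh the cells with that label held there, including any tap.*

Use the same weights for all $\mu$, and let $A$ be the weight of a gate input. The gate cell itself is lighter than $A$. Give the $c_\mu^\pm$ taps weight $A$, and choose the other $c_\mu^\pm$ weights by the same procedure, so that (W) holds for them too. No weight depends on $k$.

#### 3.2.3 The posterior

The labels (7) form a tree with root $b$. At a pixel $x$, let $E(\ell)$ be the sum of the fields that the viewed cells exert on label $\ell$. Summing from the leaves gives the upward fields

$$
\begin{aligned}
F(c_\mu^\pm)&=E(c_\mu^\pm),\\
F(u_\mu)&=E(u_\mu)+\big(F(c_\mu^+)\oplus F(c_\mu^-)\big),\\
F(z)&=E(z)+\big(F(u_0)\oplus F(u_1)\oplus F(u_2)\big),\\
F(b)&=\sum_{x'\in\Omega_x}m_1(x')+\bigoplus_{\text{cosets}}F(z).
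\end{aligned}
\tag{8}
$$

The total field on $b$ is $F(b)$. Every other label also receives a downward field. This is the $\oplus$ of the upward fields of its siblings and of the field that its parent receives from sources other than its children. It vanishes whenever one sibling has $F=0$.

By (G1), a $c_\mu^\pm$ cell receives no downward field. By (G1) and (G2), $F(u_\mu)$ vanishes outside $U_\mu\cup(R+\Lambda)$, so a $u_\mu$ cell receives no downward field either. These statements are exact at every noise level.

The score is computed patch by patch. The wiring on $\mathbb Z_L^2$ is thus the planar wiring with anchors reduced modulo $L$, whether or not $L$ is a multiple of the training period.

#### 3.2.4 Proof of Theorem 1, part 4

**Each line chooses a sign.** A *line* is a set of anchors $a+\mathbb Zd_1$ in $\mathbb Z_L^2$. For each $\mu$ and each choice of $\pm$, the $c_\mu^\pm$ cells of a line form a closed network with no external field.

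Consider a stable state. By (W), a pixel with one incoming cell copies it. The two branches of each amplifier then agree, and the merge copies them. So the stable states are the two constants, and both are strictly stable. The network settles almost surely.

Its limit is fair, because its equations are odd. Different networks use disjoint noise and have independent limits. For each $\mu$, let $r(a)$ be the product of the limits of $c_\mu^+$ and $c_\mu^-$ on the line of $a$. These products are independent fair signs, one per line.

**The domains disappear.** The $u_\mu$ cells form a closed network. Their external field vanishes except at the gates. At the gate anchored at $a$, it tends to $Ar(a)$ with derivative $O(e^{-\tau})$, by (4) and the previous step.

In a stable state, the wires and amplifiers again copy their inputs. A gate receives three inputs of size $A$ and has weight less than $A$. Every stable state is therefore strictly stable, and its gate values obey

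$$
G(a)=\operatorname{maj}\big(G(a-d_2),\,G(a-d_2+d_1),\,r(a)\big).
\tag{9}
$$

The network settles almost surely at such a state.

Consider one orbit $a+\Lambda$ in the torus. It consists of $n$ lines, which translation by $d_2$ permutes cyclically. Here $n$ divides $L$. Also $n\ge L/19$, because $19n\equiv0\pmod L$.

Let $r_j$ be the sign of line $j$, and let $B_j$ be the subset of that line on which $G=+1$. By (9), up to translation,

$$
B_{j+1}=\begin{cases}B_j\cup(B_j-d_1),&r_{j+1}=+1,\\ B_j\cap(B_j-d_1),&r_{j+1}=-1.\end{cases}
$$

If one $B_j$ is empty or is the whole line, then $G$ is constant on the orbit. Otherwise, regard each line as a cycle and count the maximal arcs of $B_j$. Neither operation increases this number, so by periodicity it is a constant $\nu\ge1$. Each arc gains or loses one point, giving

$$
|B_{j+1}|=|B_j|+\nu\,r_{j+1}.
$$

Summing over $j$ shows that **$G$ can be nonconstant on the orbit only if $\sum_jr_j=0$.**

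If $L$ is odd then $n$ is odd, and this is impossible. In general it has probability at most $n^{-1/2}$. There are three values of $\mu$ and at most 361 orbits. So all three networks are constant on every orbit, almost surely for odd $L$, and with probability at least $1-1083\sqrt{19/L}$ for even $L$. Call this event $\mathcal G$.

**The result reaches every pixel.** Let $Z(a)$ be the product of the limits of the three taps into $a+R$. Consider a $z$ cell of weight $w$ anchored at $a$.

If it is the first cell of its wire, the taps supply a field tending to $(w+2N)Z(a)$. For every later cell, the triple $\oplus$ in (8) vanishes by (G2). By induction along the wire, the predecessor then supplies a field tending to $(w+2N)Z(a)$. In both cases the downward field has size at most

$$\Big|\sum_{x'\in\Omega_x}m_1(x')\Big|\le N+o(1).$$

The cell's own field has size at most $w+o(1)$. Hence (5) gives $Z(a)h\ge N-o(1)$, and the cell converges to $Z(a)$.

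Each of the 361 fields $F(z)$ at a pixel now has a limit of size at least $2N$, with the sign of the corresponding $Z(a)$. Their $\oplus$ outweighs the first term of $F(b)$. Thus, almost surely,

$$
\lim_{\bar\alpha\to1}\phi_1(x)=\prod_{a\in x-R-[0,18]^2}Z(a).
$$

On $\mathcal G$ the function $Z$ is $\Lambda$-periodic. The block contains one anchor from each coset, so the product does not depend on $x$.

Finally, flip $c_0^+$ in every coset. This flips every $u_0$ and every $z$, and it flips $b$ because 361 is odd. It preserves the training set and negates a fixed set of channels, including the first. This negation commutes with the flow and preserves the law of the noise. The law of the final $\phi_1$ is therefore invariant under negation. ∎

### 3.3 No correlations at all

The other two training sets have the same channels, weights and period as $\mathcal D_\infty$.

In $\mathcal D_*$, all signs outside the first channel are fair and independent of each other and of $b$. The first component of the denoiser is then $\tanh(\beta\sum_{\Omega_x}m_1)$, which is the two-image model.

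For $\mathcal D_0$, pick $2k$ of the key channels and impose one constraint for each pixel $x$. The product of the first $k$ signs at $x+(\Delta,\Delta)$ and the other $k$ at $x-(\Delta,\Delta)$ must equal $b$. All remaining signs are free.

*Proof of Theorem 1, part 3.* Only the pixel $x$ sees this whole group. As in Lemma 2, every entry outside the first channel evolves alone and settles at the sign of its initial noise. The field on $b$ at $x$ is $\sum_{\Omega_x}m_1+\Theta_x$, where $\Theta_x$ is the $\oplus$ of the group's fields.

We have $\Theta_x\to\rho_xW$, where $\rho_x$ is the product of the group's initial signs. Since $W>N$, it follows that $\phi_1(x)\to\rho_x$. The groups are disjoint, so these limits are independent and fair. ∎

## 4 Conclusion

The snapping regime need not end the spread of information. For general training data, neither the patch radius nor any finite truncation of the effective theory limits the range of the final correlations. This leaves the early-time observations of Neogi and Iqbal untouched. Indeed, for large $k$ our examples follow their two-image model closely down to any prescribed positive noise level. A general estimate of the final correlation length must use a further assumption on the data.

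Our training sets are large and engineered. The theorem concerns the exact score run all the way to zero noise, and it gives no bound on how small the noise must be before a given grid orders. We make no claim that a network trained by gradient descent learns these scores. It would be interesting to know whether a single channel suffices, and whether one-way couplings arise in natural data.

## Appendix A: Almost sure settling

We prove Proposition 3 by comparing the velocity of a solution with its response to a uniform increase of the initial state. Inequalities between vectors or matrices are entrywise, and norms are maximum norms.

Every solution enters the invariant cube $\|m\|<2$, and the flow maps are diffeomorphisms. By a countable union, it suffices to treat solutions that start in this cube at a fixed large integer time $\tau_0$. By Fubini's theorem, it suffices to treat almost every point of each segment $m(\tau_0)=m^0+\lambda\mathbf 1$ in the cube.

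Along a solution, put

$$
J_{ij}=\beta\operatorname{sech}^2(\beta h_i)\,\partial_jh_i\ge0,\qquad
\gamma=\beta\sum_i\operatorname{sech}^2(\beta h_i).
$$

Let $\Phi(\tau,\sigma)$ be the propagator of $\dot\psi=(J-1)\psi$. For $\tau\ge\sigma$,

$$
\Phi(\tau,\sigma)\ge e^{-(\tau-\sigma)}\mathrm{Id},\qquad
\|\Phi(\tau,\sigma)\|\le\exp\Big(C\int_\sigma^\tau\gamma\Big).
\tag{10}
$$

**Step 1: the response is bounded on average.** The response $\psi=\partial_\lambda m=\Phi(\tau,\tau_0)\mathbf 1$ is positive. Since $m$ stays in the cube, $\int\psi_i(\tau)\,d\lambda\le4$ for every $i$ and $\tau$. By Fatou's lemma, for almost every $\lambda$ there are integers $T\to\infty$ along which

$$
\|\psi(T)\|+\frac1T\sum_{n=\tau_0}^{T-1}\|\psi(n)\|=O(1).
\tag{11}
$$

Fix such a $\lambda$. We have $\frac d{d\tau}\log\psi_i\ge J_{ii}-1$, and (6) gives $\gamma\le C\sum_iJ_{ii}$. Along the same sequence, therefore,

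$$
\frac1T\int_{\tau_0}^T\gamma=O(1).
\tag{12}
$$

**Step 2: the velocity almost obeys the same equation.** Let $v=\dot m$. Then $\|v\|\le3$ and

$$
\dot v=(J-1)v+f,\qquad f_i=\beta\operatorname{sech}^2(\beta h_i)\,(2h_i+\partial_\tau h_i).
$$

If $|h_i|\le e^{-\tau}$, then $|f_i|\le Ce^{-\tau}J_{ii}$. Otherwise $\beta|h_i|>e^\tau$, and $|f_i|\le Ce^{-2\tau}$. With $\eta(\tau)=e^{-\tau}\mathbf 1$, this gives $|f|\le CJ\eta+Ce^{-\tau}\eta$.

Apply Duhamel's formula to $\dot\eta=(J-1)\eta-J\eta$. Since $\eta\ge0$, it yields

$$
\int_\sigma^\tau\Phi(\tau,r)J(r)\eta(r)\,dr\le\Phi(\tau,\sigma)\eta(\sigma).
$$

By (10), we also have $\Phi(\tau,r)\eta(r)\le\Phi(\tau,\sigma)\eta(\sigma)$ for $\sigma\le r\le\tau$. Duhamel's formula for $v$ now gives

$$
|v(\tau)-\Phi(\tau,\sigma)v(\sigma)|\le Ce^{-\sigma}\Phi(\tau,\sigma)\mathbf 1.
\tag{13}
$$

Taking $\sigma=\tau_0$ shows that $|v|\le C\psi$ at all later times.

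**Step 3: the comparison improves with time.** Fix $M\ge0$ and integers $n\ge\tau_0$ and $l\ge1$. Put

$$
\delta=\max_i\big(|v_i(n)|-M\psi_i(n)\big)_+,\qquad
\varepsilon=(\delta+Ce^{-n})\exp\Big(C\int_n^{n+l}\gamma\Big).
$$

For either sign, let $g=M\psi\pm v$ and $\tilde g(\tau)=\Phi(\tau,n)(g(n)+\delta\mathbf 1)$. Then $\tilde g\ge0$. By (10) and (13), $\|g-\tilde g\|\le\varepsilon$ on $[n,n+l]$.

The first inequality in (10) gives

$$
\int_n^{n+l}\tilde g\le e^l\tilde g(n+l),\qquad \int_j^{j+1}\psi\ge e^{-1}\psi(j).
$$

Also $|\int_n^{n+l}v_i|\le4$. Combining these bounds for both signs,

$$
M\psi_i(n+l)-|v_i(n+l)|\ \ge\ e^{-l}\Big(\frac Me\sum_{j=0}^{l-1}\psi_i(n+j)-4\Big)_+-2\varepsilon.
\tag{14}
$$

**Step 4: the velocity vanishes in a stationary limit.** Let

$$
X_n=\Big(\psi(n),\ v(n),\ \int_n^{n+1}\gamma,\ e^{-n}\Big).
$$

Choose $n$ uniformly from $\{\tau_0,\dots,T-1\}$ and consider the sequence $(X_{n+j})_{j\ge0}$. By (11) and (12), its laws are tight in the product topology as $T\to\infty$ along our sequence. Any subsequential limit is stationary, and its last component is zero.

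The inequalities $|v|\le C\psi$ and (14), taken for all $M,l,i$ and all starting indices, define a closed set of sequences. They therefore hold almost surely in the limit.

In the limit process, let $M_j$ be the least $M\ge0$ with $|v(j)|\le M\psi(j)$. Using this value in (14) makes $\varepsilon=0$, so $M_{j+1}\le M_j$. By stationarity, $M_j=M_0$ for all $j$ almost surely.

By Poincaré recurrence, almost surely each coordinate $i$ is of one of two kinds:

- $\psi_i(j)=0$ for all $j$, in which case $v_i(j)=0$ for all $j$;
- $\sum_j\psi_i(j)=\infty$.

Suppose $M_0>0$. For large $l$, (14) gives $|v_i(l)|<M_0\psi_i(l)$ for every coordinate of the second kind. There are finitely many coordinates, so $M_l<M_0$, a contradiction. Hence $v=0$ almost surely in the limit.

**Step 5: the solution is trapped.** Choose $B$ so that the third component of the limit is below $B$ with positive probability. Apply the portmanteau theorem to the open events on which, in addition, $\|v\|$ is small. This gives integers $n_j\to\infty$ for the original solution such that

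$$v(n_j)\to0,\qquad\int_{n_j}^{n_j+1}\gamma<B.$$

Choose $\tau_j\in[n_j,n_j+1]$ with $\gamma(\tau_j)<B$. By (10) and (13), $v(\tau_j)\to0$. At these times $\operatorname{sech}^2(\beta h_i)\le B/\beta\to0$, so along a subsequence $\tanh\beta h$ tends to a sign vector $s$. By (3), $m(\tau_j)\to s$. Since $s_ih_i>0$ at these times, (6) shows that $s$ is stable. It is therefore strictly stable.

On a small cube around $s$, we then have $s_ih_i\ge c>0$ for all $i$ and all large $\tau$. In that cube,

$$
\frac d{d\tau}(m-s)=-(m-s)+O(e^{-2c\beta}).
$$

For large $j$ the solution cannot leave the cube after $\tau_j$, and both $m-s$ and $\dot m$ are $O(e^{-\tau})$. ∎

## Appendix B: Agreement before the endpoint

### B.1 Proof of Theorem 1, part 1

In $\mathcal D_\infty$, consider the $2k+1$ entries formed by a cell and its keys. Flipping any two of them preserves the training set. A product of distinct entries therefore has mean zero unless it contains all or none of each such group.

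The same holds for the groups of $2k$ entries in $\mathcal D_0$. There the product of one whole group has mean proportional to $\mathbb Eb=0$.

Thus, in all three sets, a product of at most $2k$ distinct entries has mean zero unless they all lie in the first channel. The weights and the law of the first channel agree, so all patch moments of degree at most $2k$ agree.

All patches have the same norm, and so (1) becomes

$$
D=\frac{\mathbb E\big[\varphi(0)e^{\langle\theta,\varphi\rangle}\big]}{\mathbb E\,e^{\langle\theta,\varphi\rangle}},\qquad
\theta=\frac{\sqrt{\bar\alpha}}{1-\bar\alpha}\,\phi_{\Omega_x}.
$$

Expanding the exponentials shows that the three denoisers differ by $O(|\theta|^{2k})$. Both estimates follow. ∎

### B.2 Proof of Theorem 1, part 2

Let $t_*$ correspond to $\alpha_*$. A key satisfies $|y(t)|\le|y(0)|+t_*\sqrt W$ for $t\le t_*$, and different keys are independent. For any group of $2k$ keys, therefore,

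$$
\mathbb E|\tanh\beta\Theta|\le q^{2k},\qquad
q=\mathbb E\tanh\big(t_*\sqrt W\,(|\zeta|+t_*\sqrt W)\big)<1,
$$

where $\zeta$ is a standard Gaussian. Recall that $W$ does not depend on $k$.

In each model the first channel obeys

$$
\frac{dy_1(x)}{dt}=\tanh\Big(t\sum_{x'\in\Omega_x}y_1(x')+\beta g_x\Big).
$$

Here $g_x=0$ for $\mathcal D_*$, $g_x=\Theta_x$ for $\mathcal D_0$, and $g_x=\bigoplus F(z)$ for $\mathcal D_\infty$.

In the last case, choose a coset for which $x$ is not the start of the $z$ wire. Its $F(z)$ is a sum of two cell fields, so $|g_x|\le|\Theta_j|+|\Theta_{j'}|$ for those two cells. Since $\tanh$ is subadditive on $[0,\infty)$, in every case $\mathbb E|\tanh\beta g_x|\le2q^{2k}$.

The addition formula gives $|\tanh(a+g)-\tanh a|\le2|\tanh g|$. Let $\delta(t)=\max_x\mathbb E|y_1(x)-y_1^*(x)|$, where the star denotes $\mathcal D_*$. Then

$$
\delta(t)\le\int_0^t\big(Ns\,\delta(s)+4q^{2k}\big)\,ds.
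$$

Grönwall's inequality gives $\delta(t)\le4t_*e^{Nt_*^2/2}q^{2k}$ for $t\le t_*$, uniformly in $L$. Since $|\phi_1-\phi_1^*|\le|y_1-y_1^*|$, the claim follows. ∎
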